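# An extragradient method with arbitrarily slowly growing memory for an infinite family of pseudo-monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sequence of pseudo-monotone, Lipschitz-type equilibrium problems with a common solution in a uniformly convex and uniformly smooth Banach space. The $n$-th problem is used only at step $n$. Jahed, Vaezi and Piri obtained strong convergence to the generalized projection of an anchor onto the common solution set. They assumed that weak limits of approximate solutions, along every subsequence, are common solutions. We replace their Halpern step by a projection onto a few half-spaces, and need this assumption only for norm limits along the whole sequence. The weaker assumption holds whenever each problem recurs infinitely often, in any order. The number of stored half-spaces may tend to infinity as slowly as we please. In dimension at least two, this is optimal among deterministic outer approximation methods that receive one extragradient cut per step: if the allowed number of half-spaces does not tend to infinity, each such method fails on some sequence satisfying our assumptions.

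**Keywords:** Equilibrium problem, Extragradient method, Outer approximation, Limited memory, Pseudo-monotone bifunction.

**2020 Mathematics subject classification:** 47J25, 65K15, 90C33.

## 1. Preliminaries

In what follows, $E$ is a uniformly convex and uniformly smooth real Banach space and $\mathbb N=\{0,1,\dots\}$. We write $\langle x,v\rangle$ for the pairing of $x\in E$ with $v\in E^*$, and $\to$, $\rightharpoonup$ for norm and weak convergence. The duality mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a homogeneous bijection, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The function
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$, and satisfies
$$2\langle v-z,Jz-Jx\rangle=\phi(v,x)-\phi(v,z)-\phi(z,x). \tag{1.1}$$

**Proposition 1.1.** [8] *If $\phi(x^n,y^n)\to0$ and one of the two sequences is bounded, then $\|x^n-y^n\|\to0$.*

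**Proposition 1.2.** [1, 8] *For a nonempty closed convex set $C\subset E$ and $x\in E$, the function $\phi(\cdot,x)$ has exactly one minimizer $P_Cx$ on $C$. A point $p\in C$ equals $P_Cx$ if and only if $\langle v-p,Jx-Jp\rangle\le0$ for all $v\in C$.*

The mapping $P_C$ is the generalized projection. Fix a nonempty closed convex set $K\subset E$. The equilibrium problem for $f:E\times E\to\mathbb R$ has the solution set
$$S(f;K)=\{x\in K: f(x,y)\ge0\ \text{ for all }y\in K\}.$$
We use the same four conditions on bifunctions as [6].

- $A_1$: $f(x,y)\ge0$ implies $f(y,x)\le0$, for $x,y\in E$.
- $A_2$: for some $c_1,c_2>0$ and all $x,y,z\in E$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\phi(y,x)-c_2\phi(z,y).$$
- $A_3$: each $f(\cdot,y)$ is upper semicontinuous in norm.
- $A_4$: each $f(x,\cdot)$ is convex and lower semicontinuous on $K$.

These conditions make $S(f;K)$ closed and convex, by Minty's argument. Indeed, $A_1$ and $A_2$ give $f(x,x)=0$, and every solution $x$ satisfies $f(y,x)\le0$ for all $y\in K$. Conversely, let $x\in K$ satisfy these inequalities, which define a closed convex set. For $y\in K$ and $y_t=(1-t)x+ty$ with $0<t<1$, we have $0=f(y_t,y_t)\le tf(y_t,y)$. Then $A_3$ gives $f(x,y)\ge0$.

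For a sequence $\{f_n\}$ of bifunctions, put $S=\bigcap_nS(f_n;K)$. Unless stated otherwise, the constants in $A_2$ do not depend on $n$. Given an infinite set $N\subset\mathbb N$, we call $\{w^n\}_{n\in N}\subset K$ an *asymptotic solution along $N$* if
$$\liminf_{n\in N}f_n(w^n,y)\ge0\qquad\text{for all }y\in K .$$
The requirement that limits of asymptotic solutions belong to $S$ has four versions:

| | along every infinite $N$ | along $N=\mathbb N$ only |
|---|---|---|
| weak limits belong to $S$ | $B_0$ | $B_1$ |
| norm limits belong to $S$ | $B_2$ | $B_3$ |

Condition $B_0$ implies $B_1$ and $B_2$, and each of these implies $B_3$.

Extending Hieu's work [5] on finite families, Jahed, Vaezi and Piri [6, Theorem 3.6] combined Korpelevich's extragradient method [10] with a Halpern step anchored at $u\in E$. They proved strong convergence to $P_Su$ under $A_1$–$A_4$, $S\ne\emptyset$ and their condition (2.1), which comes from work of Khatibzadeh and Mohebbi (see [9]). That condition implies $B_0$, which is restrictive. If a bifunction $g$ occurs infinitely often, then $B_0$ applied to constant sequences forces $S(g;K)=S$. Thus even the alternation of two problems with different solution sets is excluded.

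Two other approaches are close to ours. Methods of Haugazeau type [4, 8, 13] project the anchor onto two half-spaces. They have been extended to infinite families under weak closedness hypotheses, for instance when each constraint returns at bounded intervals [2] or when the constraints are sampled independently [11]. The shrinking projection method of Takahashi, Takeuchi and Kubota [15] needs only norm closedness. Extragradient versions appear in [14], and Uba [16] recently used the method for countably many monotone equilibrium problems, each selected infinitely often. However, it keeps every cut, so its $n$-th subproblem has about $n$ constraints.

We determine how much memory an outer approximation method needs under $B_3$.

a) We obtain strong convergence to $P_Su$, as in [6, Theorem 3.6], with $B_3$ in place of its condition (2.1). This covers recurrent families in any order, without weak continuity. The Halpern step must be changed for this purpose (Example 2.7).

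b) In place of the $n$ cuts of the shrinking projection method, we store at most $m_n$ half-spaces. Here $\{m_n\}$ is any prescribed sequence of positive integers tending to infinity.

c) If $\dim E\ge2$, the condition $m_n\to\infty$ is necessary for the outer approximation methods of Definition 3.1, even under $B_1$. If $\dim E=\infty$, bounded memory also fails for these methods under $B_1$ and $B_2$ together.

Section 2 contains the algorithm and proves a) and b). Section 3 proves c).

## 2. Strong convergence by extragradient method with checkpoints

The first two steps of our algorithm are those of [6]. The third is Haugazeau's projection with one change: at a sparse set $T$ of times, called checkpoints, the current half-space is stored permanently. For an anchor $u$ and $p\in E$, let
$$Q(p)=\{v\in E:\langle v-p,Jp-Ju\rangle\ge0\}.$$
By (1.1),
$$\phi(v,p)\le\phi(v,u)-\phi(p,u)\qquad\text{for all }v\in Q(p). \tag{2.1}$$

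**Algorithm 2.1.**

**Initialize:** Choose $u\in E$, step sizes $\lambda_n>0$ and an infinite set $T\subset\mathbb N$. Put $x^0=u$ and $n=0$.

**Step 1:** Compute
$$y^n=\operatorname{argmin}_{y\in K}\{\lambda_nf_n(x^n,y)+\tfrac12\phi(y,x^n)\}. \tag{2.2}$$

**Step 2:** Compute
$$z^n=\operatorname{argmin}_{y\in K}\{\lambda_nf_n(y^n,y)+\tfrac12\phi(y,x^n)\} \tag{2.3}$$
and the cut
$$H_n=\{v\in E:\lambda_nf_n(y^n,z^n)\le\langle v-z^n,Jz^n-Jx^n\rangle\}. \tag{2.4}$$

**Step 3:** Put
$$C_n=Q(x^n)\cap\bigcap_{k\in T,\ k<n}Q(x^k).$$
Stop if $C_n\cap H_n=\emptyset$. Otherwise set $x^{n+1}=P_{C_n\cap H_n}u$.

**Step 4:** Increase $n$ by one and return to Step 1.

Given positive integers $m_n\to\infty$, choose $T=\{k_1<k_2<\cdots\}$ so that $m_n\ge i+1$ whenever $n>k_i$. Then $C_n$ is an intersection of at most $m_n$ half-spaces.

To identify the limit, we shall use the step size condition of [6]:
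$$0<\alpha\le\lambda_n\le\beta<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\}. \tag{2.5}$$
The next two lemmas adapt standard estimates; compare [6, Lemma 2.3].

**Lemma 2.2.** *Let each $f_n$ satisfy $A_1$ and $A_4$. As long as Algorithm 2.1 runs, its steps are well defined and*
$$x^n=P_{C_n}u,\qquad S\subset C_n\cap H_n\subset C_{n+1}.$$
*In particular, it does not stop if $S\neq\emptyset$.*

*Proof.* By $A_4$, each $f_n(x,\cdot)$ has a continuous affine minorant on $K$. The objectives in (2.2) and (2.3) are therefore coercive, strictly convex and lower semicontinuous. Since $E$ is reflexive, they have unique minimizers. Compare each minimizer with the points of the segment joining it to $v\in K$. Convexity and differentiation of $\phi(\cdot,x^n)$ give
$$\lambda_n\big(f_n(x^n,y^n)-f_n(x^n,v)\big)\le\langle v-y^n,Jy^n-Jx^n\rangle, \tag{2.6}$$
$$\lambda_n\big(f_n(y^n,z^n)-f_n(y^n,v)\big)\le\langle v-z^n,Jz^n-Jx^n\rangle. \tag{2.7}$$
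If $v\in S$, then $f_n(y^n,v)\le0$ by $A_1$, so (2.7) gives $v\in H_n$.

Proposition 1.2 gives $C_n\cap H_n\subset Q(x^{n+1})$. All other half-spaces defining $C_{n+1}$ already occur in $C_n$. Hence
$$x^{n+1}\in C_n\cap H_n\subset C_{n+1}\subset Q(x^{n+1}),$$
and so $x^{n+1}=P_{C_{n+1}}u$. Since $C_0=E$, induction completes the proof. □

**Lemma 2.3.** *In the setting of Lemma 2.2, suppose that $\{x^n\}$ is an infinite bounded sequence. Let $N\subset\mathbb N$ be infinite, and let $A_2$ and (2.5) hold for $n\in N$ with fixed constants. Then $\{y^n\}$ is an asymptotic solution along $N$, and $\|y^n-x^n\|\to0$ along $N$.*

*Proof.* Put $\rho_n=\phi(x^n,u)$. Since $x^{n+1}\in Q(x^n)$, (2.1) gives
$$0\le\phi(x^{n+1},x^n)\le\rho_{n+1}-\rho_n. \tag{2.8}$$
As $\{\rho_n\}$ is bounded, $\phi(x^{n+1},x^n)\to0$.

Let $c=1-2\beta\max\{c_1,c_2\}>0$ and $D_n=\phi(y^n,x^n)+\phi(z^n,y^n)$. For $n\in N$, apply $A_2$, then (2.6) with $v=z^n$, and then (1.1):
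$$
\begin{aligned}
2\lambda_nf_n(y^n,z^n)&\ge2\lambda_n\big(f_n(x^n,z^n)-f_n(x^n,y^n)\big)-(1-c)D_n\\
&\ge-2\langle z^n-y^n,Jy^n-Jx^n\rangle-(1-c)D_n\\
&=cD_n-\phi(z^n,x^n).
\end{aligned}\tag{2.9}
$$
On the other hand, $x^{n+1}\in H_n$ and (1.1) give
$$2\lambda_nf_n(y^n,z^n)\le\phi(x^{n+1},x^n)-\phi(z^n,x^n).$$
Thus $D_n\to0$ along $N$. By Proposition 1.1, $y^n-x^n\to0$ and $z^n-x^n\to0$ along $N$. Finally, for $v\in K$, (2.7) and (2.9) yield
$$\lambda_nf_n(y^n,v)\ge-\tfrac12\phi(z^n,x^n)-\langle v-z^n,Jz^n-Jx^n\rangle.$$
The right side tends to zero along $N$, and $\lambda_n\ge\alpha$ there. □

**Theorem 2.4.** *Let each $f_n$ satisfy $A_1$ and $A_4$, and run Algorithm 2.1 with any infinite set $T$.*

*(i) For arbitrary $\lambda_n>0$, either the algorithm stops, or $\|x^n\|\to\infty$, or $\{x^n\}$ converges in norm to a point $\bar x$. If $S\neq\emptyset$, the last case occurs and $\phi(\bar x,u)\le\phi(p,u)$ for all $p\in S$.*

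*(ii) Assume also $A_2$, $A_3$, (2.5) and $B_3$. Then the algorithm generates an infinite norm convergent sequence if and only if $S\ne\emptyset$, and in that case $x^n\to P_Su$.*

*Proof.* (i) Suppose that the algorithm does not stop. By (2.8), which uses only (2.1), the sequence $\rho_n=\phi(x^n,u)$ is nondecreasing. Let $\rho$ be its limit. If $\rho=\infty$, then $\|x^n\|\to\infty$.

Let $\rho<\infty$, so that $\{x^n\}$ is bounded. For $k\in T$ and every $n>k$, we have $x^n\in C_{n-1}\subset Q(x^k)$. Hence (2.1) gives
$$\sup_{n>k}\phi(x^n,x^k)\le\rho-\rho_k\qquad(k\in T).$$
By Proposition 1.1, $\sup_{n>k}\|x^n-x^k\|\to0$ as $k\to\infty$ in $T$. Since $T$ is infinite, $\{x^n\}$ is a Cauchy sequence.

If $p\in S$, Lemma 2.2 shows that the algorithm does not stop and that $\rho_n\le\phi(p,u)$ for all $n$. This proves the rest of (i).

(ii) If $x^n\to\bar x$, then by Lemma 2.3, $\{y^n\}$ is an asymptotic solution along $\mathbb N$ with norm limit $\bar x$. Condition $B_3$ gives $\bar x\in S$, and (i) gives $\bar x=P_Su$. The converse is contained in (i). □

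The first corollary allows uncountably many problems.

**Corollary 2.5.** *Let $\Omega$ be a metric space. Let $g_\omega$, $\omega\in\Omega$, satisfy $A_1$–$A_4$ with common constants, and let $(\omega,x)\mapsto g_\omega(x,y)$ be upper semicontinuous for each $y\in K$. Suppose that $\Sigma=\bigcap_{\omega}S(g_\omega;K)\neq\emptyset$. Let $f_n=g_{\omega_n}$, where every point of $\Omega$ is a subsequential limit of $\{\omega_n\}$. Then, under (2.5), Algorithm 2.1 converges strongly to $P_\Sigma u$.*

*Proof.* Let $\{w^n\}$ be an asymptotic solution along $\mathbb N$ with $w^n\to w$. Given $\omega$, choose $\omega_{n_k}\to\omega$. For $y\in K$,
$$g_\omega(w,y)\ge\limsup_kf_{n_k}(w^{n_k},y)\ge0.$$
Thus $w\in\Sigma\subset S$, which proves $B_3$. Taking constant sequences in $S$ shows that $S=\Sigma$. Now apply Theorem 2.4. □

For countable families, the constants in $A_2$ need be neither uniform nor known.

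**Corollary 2.6.** *Let $g_1,g_2,\dots$ have a common solution and satisfy $A_1$–$A_4$, each with its own constants. Let $f_n=g_{\sigma(n)}$, where $\sigma$ takes every positive integer value infinitely often. At the $k$-th use of an index, let $\lambda_n$ be the $k$-th term of*
$$1,\ \ 1,\tfrac12,\ \ 1,\tfrac12,\tfrac13,\ \dots$$
*Then Algorithm 2.1 converges strongly to $P_Su$.*

*Proof.* By Theorem 2.4(i), $x^n\to\bar x$, and it suffices to prove $\bar x\in S$. Fix $i$ and an integer $l$ larger than twice both constants of $g_i$. The set $N=\{n:\sigma(n)=i,\ \lambda_n=1/l\}$ is infinite. Lemma 2.3 and $A_3$ give $\bar x\in S(g_i;K)$. □

**Example 2.7.** The algorithm of [6] can fail under $B_3$, for any prescribed Halpern parameters $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. Take $E=K=\mathbb R$ and $u=x^0=1$. Let $f_n(x,y)=|y|-|x|$ on an infinite set $N$ of indices, and $f_n=0$ elsewhere. Then $A_1$–$A_4$ and $B_3$ hold, and $S=\{0\}$. The iterates $x^{n+1}=\alpha_n+(1-\alpha_n)z^n$ stay in $[0,1]$, and
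$$1-x^{n+1}=(1-\alpha_n)(1-x^n)\qquad(n\notin N).$$
Choose $N$ so sparse that the sums of $\alpha_n$ over its gaps tend to infinity. Then $\limsup x^n=1$, whereas $P_Su=0$.

**Remark 2.8.** If $S\ne\emptyset$ and $B_0$ is assumed in Theorem 2.4(ii), no checkpoints are needed, so one stored half-space suffices. This is the classical Haugazeau argument. Lemmas 2.2 and 2.3 remain valid for $T=\emptyset$. They show that every weak cluster point $w$ of $\{x^n\}$ lies in $S$ and satisfies
$$\phi(w,u)\le\lim\rho_n\le\phi(P_Su,u).$$
Hence $\rho_n\to\phi(P_Su,u)$, and (2.1) gives $\phi(P_Su,x^n)\to0$.

## 3. Outer approximation methods with bounded memory

We now show that, under $B_3$, no rule for discarding or combining cuts can keep the memory bounded and still guarantee convergence. Throughout this section $\dim E\ge2$, and step sizes satisfying (2.5) are fixed.

**Definition 3.1.** Let $\{m_n\}$ be positive integers. An *outer approximation method with memory $\{m_n\}$* starts from $C_0=E$. At step $n$ it sets $x^n=P_{C_n}u$ and computes $H_n$ by (2.2)–(2.4). It then selects an intersection $C_{n+1}$ of at most $m_{n+1}$ closed half-spaces such that
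$$C_{n+1}\supset C_n\cap H_n. \tag{3.1}$$
The selection may be any deterministic function of $K$, $u$ and $f_0,\dots,f_n$.

Such a method may weaken, aggregate or ignore cuts, and may use the whole past in deciding how to do so. Algorithm 2.1 belongs to this class by Lemma 2.2. By (2.9) and (1.1), $H_n$ is contained in the customary cut $\{v:\phi(v,z^n)\le\phi(v,x^n)\}$. Hence, for $K=E$, the class also contains the usual hybrid and shrinking projection extragradient methods.

Our construction borrows two ideas. Half-spaces are counted by means of points whose connecting segments meet a convex set, as with the hiding sets of Kaibel and Weltge [7]. Competing goals are ordered as in a finite injury priority argument [12]. The construction also resembles the point-slice games of Deville and Matheron [3]. There the half-spaces are not subject to (3.1), and the player choosing them can force convergence.

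Take $K=E$ and $u=0$, so that $Q(p)=\{v:\langle v-p,Jp\rangle\ge0\}$. Fix a unit vector $e$ and put $s=3e$. Since $\langle s-e,Je\rangle=2$, there are open balls $U_1$ about $e$ and $V$ about $s$, of radius less than $1/2$, such that
$$\langle v-p,Jp\rangle\ge1\qquad\text{for all }p\in U_1,\ v\in V. \tag{3.2}$$

Call a sequence $\{q^k\}\subset U_1$ *drifting* if

1. $\langle q^{k+1}-q^k,Jq^k\rangle>0$ for all $k$;
2. no ray issuing from $s$ contains all its weak cluster points;
3. when $\dim E=\infty$, it has no norm convergent subsequence.

**Lemma 3.2.** *Every nonempty open set $U\subset U_1$ contains a drifting sequence.*

*Proof.* Fix $b\in U$, and put $r=\|b\|$ and $R(v)=rv/\|v\|$. Choose $b'\ne b$ with $\|b'\|=r$, so close to $b$ that $0\notin[b,b']$ and the compact arc $\Gamma=R([b,b'])$ lies in $U$.

The points $b,b'$ are not on a common ray from $s$. Otherwise, after interchanging them if necessary, $b'=b+t(s-b)$ with $t>0$. Then (3.2) gives $\langle b',Jb\rangle>r^2$, which is impossible. We may therefore choose $\eta>0$ such that no ray from $s$ meets both closed balls of radius $\eta$ about $b$ and $b'$, and such that the closed $\eta$-neighbourhood of $\Gamma$ lies in $U$.

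Let $a(t)$, $t\ge0$, be the piecewise affine path equal to $b$ at even integers and to $b'$ at odd integers. If $\dim E<\infty$, put $v(t)=0$. Otherwise, reflexivity provides a weakly null sequence of unit vectors $v^i$. Passing to a subsequence, assume $|\langle v^{i+1},Jv^i\rangle|\le1/2$. Put $v(i+\tau)=(1-\tau)v^i+\tau v^{i+1}$ for $0\le\tau\le1$. In this case
$$v(t)\rightharpoonup0\ \text{ as }t\to\infty,\qquad \|v(i+\tau)\|\ge\max\{1-\tfrac32\tau,\ 2\tau-1\}\ge\tfrac17. \tag{3.3}$$
For a small $\varepsilon>0$, the path $\gamma(t)=R(a(t)+\varepsilon v(t))$ is Lipschitz and satisfies $\|\gamma(t)-R(a(t))\|\le\eta/2$.

Take a partition $0=t_0<t_1<\cdots$ of $[0,\infty)$ containing the integers. Write $\gamma_k=\gamma(t_k)$ and $\theta_k=1-r^{-2}\langle\gamma_{k+1},J\gamma_k\rangle$. By (1.1) with $v=x$,
$$0\le r^2\theta_k=\tfrac12\phi(\gamma_{k+1},\gamma_k)\le\|\gamma_{k+1}-\gamma_k\|\,\|J\gamma_{k+1}-J\gamma_k\|.$$
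Since $\gamma$ is Lipschitz and $J$ is uniformly continuous on bounded sets, the contribution of $[i,i+1]$ to $\sum\theta_k$ tends to zero with the mesh on that interval. Given $\xi\in(0,1/2)$, we can thus arrange that $\sum\theta_k<\xi$. Define
$$\kappa_0=1,\qquad\kappa_{k+1}=\kappa_k\frac{1+\xi2^{-k}}{1-\theta_k},\qquad q^k=\kappa_k\gamma_k.$$
For small $\xi$, all $\kappa_k$ lie in $[1,1+\eta/(2r)]$. Then $\|q^k-R(a(t_k))\|\le\eta$, so $q^k\in U$.

Property 1 holds because
$$\langle q^{k+1}-q^k,Jq^k\rangle=r^2\kappa_k\big(\kappa_{k+1}(1-\theta_k)-\kappa_k\big)>0.$$
The terms with $t_k$ an even integer have a weak cluster point within $\eta$ of $b$. Those with $t_k$ odd have one within $\eta$ of $b'$. This proves property 2.

Finally, $q^k$ is a multiple of $a(t_k)+\varepsilon v(t_k)$ by a factor bounded above and away from zero, and $a$ has compact range. A norm convergent subsequence of $\{q^k\}$ would therefore yield one of $\{v(t_k)\}$. In infinite dimension this contradicts (3.3). □

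**Lemma 3.3.** *Suppose that a method of Definition 3.1 has reached step $n$, and let $p\in U_1\cap C_n$. Put $z=P_{Q(p)}x^n$. Then*
$$\|x^n\|\le\|p\|,\qquad\langle z-p,Jp\rangle=0,\qquad Jz-Jx^n=\mu_nJp \tag{3.4}$$
*for some $\mu_n\ge0$. Define*
$$h_n(v)=\frac{\mu_n}{\lambda_n}|\langle s-v,Jp\rangle|+\operatorname{dist}(v,[s,z]),\qquad f_n(x,y)=h_n(y)-h_n(x). \tag{3.5}$$
*Then $f_n$ satisfies $A_1$–$A_4$ for all $c_1,c_2>0$, and $s\in S(f_n;E)$. With this choice of $f_n$, we have $y^n=z^n=z$ and*
$$C_{n+1}\supset C_n\cap Q(p). \tag{3.6}$$

*Proof.* The point $x^n$ has least norm in $C_n$. Thus $\|x^n\|\le\|p\|$, and so $\langle x^n-p,Jp\rangle\le0$. If equality holds in the last inequality, then $z=x^n$ and we take $\mu_n=0$. Otherwise, by Proposition 1.2, $Jx^n-Jz$ is a nonzero outer normal to the half-space $Q(p)$ at $z$. This gives (3.4).

The function $h_n$ is convex, Lipschitz and nonnegative, and $h_n(s)=0$. Also $f_n(y,x)=-f_n(x,y)$ and $f_n(x,y)+f_n(y,w)=f_n(x,w)$. Hence $A_1$–$A_4$ hold and $s$ is a solution.

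By (3.2) and (3.4), $\langle s-z,Jp\rangle\ge1$. The first term of $h_n$ therefore has derivative $-\mu_nJp/\lambda_n$ at $z$, while the second is minimal at $z$. Consequently $Jx^n-Jz\in\lambda_n\partial h_n(z)$, and $z$ solves both (2.2) and (2.3). It follows that
$$H_n=\{v:\mu_n\langle v-p,Jp\rangle\ge0\}\supset Q(p),$$
which proves (3.6). □

When $f_n$ is chosen by (3.5), we say that step $n$ has *target* $p$. By (3.6), $p\in C_{n+1}$, so the same target may be used again.

**Theorem 3.4.** *Let $\dim E\ge2$, $K=E$ and $u=0$. Consider any method of Definition 3.1 with $\liminf m_n<\infty$. There are convex Lipschitz functions $h_n$ such that the bifunctions $f_n(x,y)=h_n(y)-h_n(x)$ satisfy $A_1$–$A_4$ and $B_1$, with $S=\{s\}$, but*
$$\|x^n-s\|\ge1\qquad\text{for all }n.$$
*If $\dim E=\infty$ and $\{m_n\}$ is bounded, they can be chosen to satisfy $B_2$ as well.*

*Proof.* Choose an integer $m$ such that $m_n\le m$ for infinitely many $n$. If $\{m_n\}$ is bounded, choose it so that this holds for all $n$. We select targets $p^n\in U_1\cap C_n$ recursively and define $f_n$ by Lemma 3.3. Since the method is deterministic and uses no future bifunctions, this produces one fixed sequence $\{f_n\}$. By (3.2) and (3.6), $V\subset C_n$ at all times.

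*Choice of the targets.* Time is divided into phases $\ell=1,2,\dots$. A phase beginning at time $n$ uses a single target $p$. It ends at the first time $n'>n$, if there is one, such that
$$m_{n'}\le m\qquad\text{and}\qquad\|x^{n'}-p\|<1/\ell. \tag{3.7}$$
The next phase begins at $n'$.

At the beginning of each phase we have a finite list of levels $1,\dots,d$. Level $j$ consists of an open set $U_j$ and a drifting sequence in $U_j$, whose first unused term we denote by $\pi_j$. We maintain the properties
$$U_1\supset\dots\supset U_d,\qquad \pi_d\in C_n.$$
At time $0$ there is only level 1, supplied by Lemma 3.2.

To begin phase $\ell$ at time $n$, select the least $j$ with $\pi_j\in C_n$ and use $p=\pi_j$ as the target. Delete all levels with index greater than $j$, and replace $\pi_j$ by the next term of its sequence. Thus $\langle\pi_j-p,Jp\rangle>0$.

If the phase ends at $n'$, we create a new level $j+1$ as follows. The convex set $C_{n'}$ contains $p$ and $V$, so the segment $(p,s]$ lies in its interior. Choose $b$ on this segment so close to $p$ that
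$$b\in U_j,\qquad\|b-p\|<1/\ell,\qquad\langle\pi_j-b,Jb\rangle>0.$$
Choose $t\in(0,1)$ such that $b_t=(1-t)b+t\pi_j$ is an interior point of $C_{n'}$. Note that $\langle b_t-b,Jb\rangle>0$. By continuity, there is an open ball $U_{j+1}$ about $b$ such that
$$U_{j+1}\subset U_j\cap C_{n'}\cap\{v:\|v-p\|<1/\ell\} \tag{3.8}$$
and
$$(1-t)q+t\pi_j\in C_{n'}\cap Q(q')\qquad\text{for all }q,q'\in U_{j+1}. \tag{3.9}$$
Equip $U_{j+1}$ with a drifting sequence. Its first term belongs to $C_{n'}$, so the required properties persist.

*Only the first $m+1$ levels are ever selected.* Consider the beginning $n$ of a phase and two levels $i<i'$ in the list. The present level $i+1$ was created at some time $n'\le n$. Since then, no level with index at most $i$ has been selected, for that would have deleted level $i+1$. Hence $\pi_i$ has not changed, and all targets used between $n'$ and $n$ lie in $U_{i+1}$. Moreover, $\pi_{i'}\in U_{i+1}$. By (3.9) and (3.6), the segment $[\pi_i,\pi_{i'}]$ meets $C_n$.

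The complement of a half-space is convex. Therefore a half-space containing $C_n$ excludes $\pi_i$ for at most one index $i$. At the beginning of a phase, $C_n$ is an intersection of at most $m$ half-spaces. So $\pi_i\notin C_n$ for at most $m$ indices, and the selected index is at most $m+1$.

*The targets when every phase ends.* In this case there is a least index $j$ selected infinitely often. From some time on, level $j$ is never deleted, and the terms of its drifting sequence become targets one after another. Hence
$$\text{no ray from }s\text{ contains all weak cluster points of }\{p^n\}. \tag{3.10}$$
By (3.8), the distance from $p^n$ to the most recently used term of this drifting sequence tends to zero. The index of that term tends to infinity. Thus
$$\{p^n\}\text{ has no norm convergent subsequence if }\dim E=\infty. \tag{3.11}$$

*Failure of the method.* Whether or not every phase ends, $\|x^n\|\le\|p^n\|<3/2$. Since $\|s\|=3$, we get $\|x^n-s\|\ge1$. Lemma 3.3 gives $s\in S$. Also $x^0=0\notin Q(p^0)$, so $\mu_0>0$ and $h_0$ vanishes only at $s$. Hence $S=\{s\}$.

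*Verification of $B_1$ and $B_2$.* Suppose that $\{w^n\}$ is an asymptotic solution along an infinite set $N$, with weak limit $w\ne s$. Up to (3.12), all limits are taken along $N$.

Since $f_n(w^n,s)=-h_n(w^n)$, we have $h_n(w^n)\to0$. By (3.5) and $\lambda_n\le\beta$, there are $\tau_n\in[0,1]$ with
$$\|w^n-s-\tau_n(z^n-s)\|\to0,\qquad\mu_n\langle s-w^n,Jp^n\rangle\to0.$$
The sequence $\{z^n\}$ is bounded because $\phi(z^n,x^n)\le\phi(p^n,x^n)$. As $w\ne s$, weak lower semicontinuity of the norm gives $\liminf\tau_n>0$. By (3.2) and (3.4),
$$\langle s-w^n,Jp^n\rangle=\tau_n\langle s-p^n,Jp^n\rangle+o(1)\ge\tau_n+o(1).$$
Thus $\mu_n\to0$. By (3.4) and uniform continuity of $J^{-1}$ on bounded sets, $z^n-x^n\to0$. Using (3.4) once more,
$$\phi(x^n,p^n)\le2\|p^n\|^2-2\langle x^n,Jp^n\rangle=2\langle z^n-x^n,Jp^n\rangle\to0.$$
Proposition 1.1 now yields
$$\|x^n-p^n\|\to0,\qquad\|w^n-s-\tau_n(p^n-s)\|\to0\qquad\text{along }N. \tag{3.12}$$

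Let $N=\mathbb N$. The first limit in (3.12) and the choice of $m$ show that (3.7) is eventually met in every phase. The second limit shows that every weak cluster point $p$ of $\{p^n\}$ satisfies $w-s=\tau(p-s)$ for some $\tau>0$. This contradicts (3.10) and proves $B_1$.

Finally, let $\dim E=\infty$ and $m_n\le m$ for all $n$. Let $N$ be any infinite set, and suppose that $w^n\to w$ in norm along $N$. The first limit in (3.12) again shows that every phase ends. Along a subsequence on which $\tau_n$ converges, the second shows that $p^n$ converges in norm. This contradicts (3.11) and proves $B_2$. □

**Corollary 3.5.** *Let $\dim E\ge2$, assume (2.5), and let $\{m_n\}$ be positive integers. The following are equivalent.*

*(i) Some method of Definition 3.1 with memory $\{m_n\}$ converges strongly to $P_Su$ for every $K$, every $u$, and every sequence $\{f_n\}$ satisfying $A_1$–$A_4$, $B_3$ and $S\ne\emptyset$.*

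*(ii) $m_n\to\infty$.*

*The equivalence remains true with $B_1$ in place of $B_3$.*

*Proof.* If (ii) holds, choose $T$ as described after Algorithm 2.1, and apply Lemma 2.2 and Theorem 2.4. If (ii) fails, apply Theorem 3.4. Both versions follow because $B_1$ implies $B_3$. □

**Remark 3.6.** Theorem 3.4 concerns only the methods of Definition 3.1, and the problems in its proof need not recur. We do not claim that growing memory is necessary for other kinds of algorithms, or in the narrower settings of Corollaries 2.5 and 2.6.
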